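# A Short Proof of Robust Feature Selection by the Regularized Trimmed MLE, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maurya, Barik and Honorio [2026a] state that, under strong adversarial contamination, every KKT point of the ℓ₁-regularized trimmed maximum likelihood problem recovers the support of a sparse linear or logistic model. Their theorem cannot be proved as printed, because it is false: in high-dimensional linear regression, one corrupted label creates local minimizers with the wrong support and arbitrarily large error. We prove a corrected theorem from one concentration lemma and one deterministic lemma. It attains the claimed error rates with fewer samples. For linear regression it covers all global minimizers and all nearly optimal KKT points, under a condition that is necessary up to constants. For logistic regression it covers all KKT points, under a somewhat stronger condition.

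## 1 INTRODUCTION

Feature selection asks which $k$ of $p$ covariates influence a response, often from $n\ll p$ samples. When an adversary can rewrite an $\varepsilon$ fraction of the data, a natural estimator discards the worst-fitting samples and applies the Lasso to the rest.

Theorem 5.2 of Maurya et al. [2026a], henceforth MBH, concerns this estimator. Put $\eta=\varepsilon\log(1/\varepsilon)$. The theorem assumes mutual incoherence, $n=\Omega(k^2\log(p)/\eta^2)$ and $\lambda=\Omega(\sqrt{\log(p)/n}+\eta)$. It asserts that, with probability $1-O(1/p)$, every KKT point has the true support and $\ell_\infty$ error $O(\sqrt{\log(p)/n}+\eta)$. For logistic regression the error has an additional term $O(\sqrt g)$, where $g$ measures the size of the corrupted features.

We make two contributions.

1. **A Correction.** The printed statement is false (Proposition 7.1), so we do not prove it at its printed strength. Theorem 5.2 below is the version we prove.
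2. **A Short Proof.** Section 6 gives the complete proof for both models. Its only probabilistic tools are Markov's and Bernstein's inequalities and a net of the sphere.

**Challenges:** The retained samples depend on the estimate. The usual primal-dual witness argument replaces the estimate by a minimizer restricted to the true support, and the retained samples need not be the best-fitting ones at that new point. This is where the argument of MBH breaks. Their Eq. (13) makes the replacement, while their Lemma 12.6 still uses optimality of the retained samples.

**Our Approach:** We regard sampling error, trimming, corruption and nonlinearity as a single $\ell_\infty$ perturbation of the population Lasso. One test vector then shows both that the estimate lies near the truth and that it has no false positives. No sample matrix is inverted, and fractional weights need no rounding.

### 1.1 RELATED WORKS

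**Trimmed estimators:** Sparse least trimmed squares is due to Alfons et al. [2013]. Yang et al. [2018] bound the error of its local minima inside an $\ell_1$ ball. Barik and Honorio [2023] study support recovery when outliers have larger losses than clean samples, and Maurya et al. [2026b] also study a combinatorial robust Lasso. Liu et al. [2019] tolerate $\varepsilon$ of order $1/(\sqrt k\log(np))$ with a different estimator.

**Borrowed ideas:** Our test vector adapts the analysis of the noiseless Lasso by van de Geer and Bühlmann [2009, Lemma 6.2]. It replaces the witness construction of Wainwright [2009]. Localization by convexity is standard [Bühlmann and van de Geer, 2011], as is concentration over all large subsets [Bhatia et al., 2015, Diakonikolas et al., 2019]. We control retained outliers through discarded clean samples and Cauchy–Schwarz, following Awasthi et al. [2022] and MBH. Covariate truncation appears in Fan et al. [2021], Sasai [2022], and Liu and Novikov [2024].

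#### 1.1.1 Comparison with Maurya et al. [2026a]

| | MBH | This paper |
|---|---|---|
| Sample size | $k^2\log(p)/\eta^2$ | $(k+\log p)/\eta^2$ |
| KKT points, linear model | all (false) | nearly optimal, or near $w^\star$ |
| KKT points, logit model | all | all |
| Minimum signal strength | omitted | stated |
| Restriction on $k$ | inside Lemmas 12.4 and 13.5 | stated in (3) and (5) |
| Pre-processing | median-of-means filter | clipping |
| Lemmas, excluding pre-processing | twenty | two |

**Notation:** Let $S$ be the support of the true parameter $w^\star$, with $1\le k=|S|<p$. Write $\mathbf 1_J$ for the indicator vector of a set $J$, and put
$$L=\log(1/\varepsilon),\qquad \eta=\varepsilon L,\qquad N(a)=\|a_S\|_2+\|a_{S^c}\|_1 .$$
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A random variable $Z$ is $\sigma$-sub-Gaussian if $\mathbb E\exp(Z^2/\sigma^2)\le2$. Positive constants $c,C$ depend only on the parameters $\sigma,\kappa$ below.

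## 2 DATA GENERATION PROCESS

The original samples $(X_i,Y_i)$, $i\in[n]$, are i.i.d. copies of $(X,Y)$, where
$$Y=b'(X^\top w^\star)+e,\qquad \mathbb E[e\mid X]=0 .$$
The **linear model** has $b(\theta)=\theta^2/2$. The **logit model** has $b(\theta)=\log(1+\exp\theta)$, and all its labels, corrupted or not, lie in $\{0,1\}$. We assume that $e$, each $X_j$, and each $a^\top X_S$ with $\|a\|_2=1$ are $\sigma$-sub-Gaussian. Set
$$\beta=b''(X^\top w^\star)\in[0,1],\qquad Q=\mathbb E[\beta XX^\top].$$

**Strong Contamination Model:** Let $0<\varepsilon\le1/4$, with $\varepsilon n$ an integer. After seeing the data, the adversary picks a set $\mathcal B$ of $\varepsilon n$ indices and may change those samples. We observe the result $(x_i,y_i)$. Let $g$ be any number satisfying the inequality below, and define $\rho$ from it:
$$\max_j\frac1{\varepsilon n}\sum_{i\in\mathcal B}x_{ij}^2\le g,\qquad\qquad \rho=\eta+\varepsilon\sqrt{gL}.\tag{1}$$
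The sub-Gaussian case of MBH is $g=O(L)$, which gives $\rho=O(\eta)$.

## 3 OUR PRE-PROCESSING

For heavy-tailed corruption, MBH bound $g$ with a median-of-means filter. A strong adversary can defeat that filter. Placing the values $\pm M$ in one coordinate of every block sends its scale estimate to infinity with $M$.

We use **clipping** instead: project every observed entry $x_{ij}$ onto $[-T,T]$, where $T=3\sigma\sqrt L$. The main theorem does not need this step. It is used only in Corollary 5.3, to remove the dependence on $g$.

## 4 THE REGULARIZED TRIMMED MLE

Let $\ell_i(w)=\frac12(y_i-x_i^\top w)^2$ in the linear model and $\ell_i(w)=b(x_i^\top w)-y_ix_i^\top w$ in the logit model. With $m=(1-\varepsilon)n$, the problem of MBH is to minimize
$$F(w,t)=l(w,t)+\lambda\|w\|_1,\qquad l(w,t)=\frac1m\sum_{i=1}^nt_i\ell_i(w),\tag{2}$$
over $w\in\mathbb R^p$ and $t\in[0,1]^n$ with $\sum_it_i=m$.

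The objective is convex in $w$ and affine in $t$. Hence $(\tilde w,\tilde t)$ is a KKT point exactly when $\tilde w$ minimizes $F(\cdot,\tilde t)$ and $\tilde t$ minimizes $F(\tilde w,\cdot)$. For $\lambda>0$, global minimizers exist and are KKT points. The weight vector $t^\star=\mathbf 1_{\mathcal B^c}$ is feasible.

## 5 OUR MAIN THEOREM

**Assumption 5.1 (Mutual Incoherence).** For some $\gamma\in(0,1]$ and $\kappa>0$, we have $\|Q_{S^cS}Q_{SS}^{-1}\|_\infty\le1-\gamma$ and $Q_{SS}\succeq\kappa I$. We write $\zeta=\|Q_{SS}^{-1}\|_\infty$.

This is the form used in Lemmas 12.7–12.11 of MBH. For linear regression with centered features, $Q$ is the covariance matrix.

**Theorem 5.2.** *There are constants $c_0,C_0>0$, depending only on $\sigma$ and $\kappa$, with the following property. Let Assumption 5.1 hold and let $n\ge(k+\log p)/\eta^2$. With probability at least $1-1/p$, the statement below holds for all adversaries, all $\lambda>0$ and all KKT points $(\tilde w,\tilde t)$ of (2).*

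*In the linear model, suppose that*
$$\gamma\lambda\ge C_0\,\rho\,(1+\sqrt k\,\lambda)\tag{3}$$
*and that, with $R=c_0\gamma\lambda/\rho$,*
$$F(\tilde w,\tilde t)\le\min F+\gamma\lambda R/4\qquad\text{or}\qquad N(\tilde w-w^\star)\le R.\tag{4}$$
*In the logit model, suppose only that*
$$\gamma\lambda\ge C_0\,(\rho+k\lambda^2\sqrt L).\tag{5}$$
*Then:*

1. *$\tilde w_{S^c}=0$.*
2. *$\|\tilde w-w^\star\|_\infty\le2\zeta\lambda$ and $\|\tilde w-w^\star\|_2\le2\sqrt k\lambda/\kappa$.*
3. *If $\min_{j\in S}|w_j^\star|>2\zeta\lambda$, then $\tilde w$ and $w^\star$ have the same support and signs.*

**Corollary 5.3 (Arbitrary corruption).** *Suppose at most $\varepsilon n/2$ samples are replaced, with no restriction on their features, and the data are then clipped. Theorem 5.2 holds with $\eta$ in place of $\rho$, with adjusted constants $c_0,C_0$, and with probability at least $1-2/p$.*

The corollary is proved in Appendix 9.

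**Interpretation of Theorem 5.2.** Take $\lambda=2C_0\rho/\gamma$ and treat $\gamma,\zeta$ as constants. The error is then $O(\varepsilon\log(1/\varepsilon))$ in both models, directly for sub-Gaussian corruption and after clipping for any corruption. These are the rates of MBH, without their additive $\sqrt g$ for the logit model.

For this $\lambda$, condition (3) reads $\sqrt k\rho\le c\gamma$. The proof of Lemma 12.4 of MBH assumes a condition of this form, once the weight $\varepsilon$ of the outliers is restored there. Proposition 7.2 shows that (3) is necessary.

Condition (5) reads $k\rho\sqrt L\le c\gamma^2$. When $\rho=O(\eta)$, this holds for each $k$ once $\varepsilon$ is small. By comparison, the proof of Lemma 13.5 of MBH requires $k$ to be at most a fixed constant. We do not claim that (5) is optimal.

Every global minimizer satisfies (4). Appendix 10 shows that warm-started alternating minimization does too when $k\rho\le c\gamma^2$.

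## 6 PROOF

Throughout, $\Delta=w-w^\star$.

### 6.1 CONCENTRATION

Let $\mathcal F=\{\alpha e+a^\top X:|\alpha|+N(a)\le1\}$. For $f\in\mathcal F$, let $f_i$ be its value on the $i$th *original* sample.

**Lemma 6.1.** *If $n\ge(k+\log p)/\eta^2$, then with probability at least $1-1/p$,*
$$\frac1m\sum_is_i|f_if_i'|\le C\eta,\tag{6}$$
$$\Big|\frac1m\sum_i(1-s_i)\,\omega_if_if_i'-\mathbb E[\omega ff']\Big|\le C\eta\tag{7}$$
*for all $f,f'\in\mathcal F$, all $\omega\in\{1,\beta\}$, and all $s\in[0,1]^n$ with $\sum_is_i\le2\varepsilon n$.*

*Proof.* Take a $\frac12$-net of the unit sphere of $\mathbb R^S$ with at most $5^k$ points. Its convex hull contains the ball of radius $\frac12$. Let $\mathcal A$ consist of $e$, the coordinates $X_j$, and the variables $a^\top X_S$ with $a$ in the net. Each $f\in\mathcal F$ is a linear combination of members of $\mathcal A$ with absolute coefficients summing to at most 2. So it suffices to treat $f,f'\in\mathcal A$. Note that $\log(p|\mathcal A|^2)\le Cn\eta^2\le Cn\eta$. Let $M$ be a large absolute constant.

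For (6), Cauchy–Schwarz lets us take $f=f'$, and
$$\sum_is_if_i^2\le2\max_{|I|=\varepsilon n}\sum_{i\in I}f_i^2 .$$
For fixed $I$, Markov's inequality gives
$$\Pr\Big[\sum_{i\in I}f_i^2>M\sigma^2n\eta\Big]\le2^{\varepsilon n}\exp(-Mn\eta).$$
There are at most $\exp(2n\eta)$ sets $I$. A union bound proves (6) with failure probability at most $1/(2p)$.

For (7), the variable $\omega ff'$ has sub-exponential norm at most $\sigma^2$. By Bernstein's inequality [Vershynin, 2018, Section 2.8], its sample mean differs from its expectation by more than $\sigma^2a$ with probability at most $2\exp(-c'n\min(a,a^2))$, where $c'$ is absolute. Take $a=M\eta$ and a union bound, again with failure probability at most $1/(2p)$. Replacing $1/n$ by $1/m$ costs $C\varepsilon$, and inserting the weights $1-s_i$ costs $C\eta$ by (6). ∎

We work on this event from now on. Given a feasible $t$, put $s_i=1$ on $\mathcal B$ and $s_i=1-t_i$ elsewhere, so that $\sum_is_i\le2\varepsilon n$. Applying (7) to $\beta(X^\top\Delta)X_j$ and to $eX_j$ gives, for every $\Delta$,
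$$\Big\|\frac1m\sum_{i\notin\mathcal B}t_i(\beta_iX_i^\top\Delta-e_i)X_i-Q\Delta\Big\|_\infty\le C\eta\,(1+N(\Delta)).\tag{8}$$

### 6.2 THE PERTURBED POPULATION LASSO

Split $\Delta=u+v$, where the test vector $v$ is defined by
$$v_{S^c}=w_{S^c},\qquad v_S=-Q_{SS}^{-1}Q_{SS^c}w_{S^c}.$$
Then $u$ is supported on $S$ and $(Qv)_S=0$, so $v^\top Qu=0$. Incoherence gives $\|v_S\|_1\le(1-\gamma)\|w_{S^c}\|_1$.

Consequently, if $\|\xi\|_\infty\le\gamma\lambda/4$, $\|z\|_\infty\le1$ and $z_{S^c}^\top w_{S^c}=\|w_{S^c}\|_1$, then
$$v^\top(\xi+\lambda z)\ge-\frac{\gamma\lambda}4\cdot2\|w_{S^c}\|_1+\gamma\lambda\|w_{S^c}\|_1=\frac{\gamma\lambda}2\|w_{S^c}\|_1.\tag{9}$$

For $R>0$, define the compact convex set
$$K=\{w:\|u\|_2\le R,\ \|w_{S^c}\|_1\le R\}.$$
It contains every $w$ with $N(\Delta)\le R$, and $N(\Delta)\le3R$ on $K$. Call a function $\phi$ **accurate** at $w$ if
$$\|\nabla\phi(w)-Q\Delta\|_\infty\le\gamma\lambda/4 .$$

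**Lemma 6.2.** *Let $\phi$ be convex and differentiable, and let $G=\phi+\lambda\|\cdot\|_1$.*

*(a) If $w$ minimizes $G$ and $\phi$ is accurate at $w$, then $w$ satisfies conclusions 1–3 of Theorem 5.2.*

*(b) If $\phi$ is accurate throughout $K$ and $R\ge4\sqrt k\lambda/\kappa$, then $G\ge\min_KG+\gamma\lambda R/2$ outside $K$.*

*Proof.* (a) Stationarity reads $Q\Delta+\xi+\lambda z=0$, with $z\in\partial\|w\|_1$ and $\|\xi\|_\infty\le\gamma\lambda/4$. Multiplying by $v$ and using (9) gives
$$0\ge v^\top Qv+\frac{\gamma\lambda}2\|w_{S^c}\|_1 .$$
Since $Q\succeq0$, we get $w_{S^c}=0$. Then $\Delta_S=-Q_{SS}^{-1}(\xi_S+\lambda z_S)$, which gives conclusion 2 and hence conclusion 3.

(b) Let $w$ lie on the boundary of $K$, and put $w'=w^\star+u\in K$. Since $w'$ vanishes off $S$, there is $z\in\partial\|w'\|_1$ with $z_{S^c}=\operatorname{sign}(w_{S^c})$. The subgradient inequality at $w'$, together with $v^\top Qu=0$ and (9), gives
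$$G(w)\ge G(w')+\frac{\gamma\lambda}2\|w_{S^c}\|_1 .$$
If $\|w_{S^c}\|_1=R$, the claimed bound holds at $w$. Otherwise $\|u\|_2=R$. Integrating $\nabla\phi$ from $w^\star$ to $w'$ and using $\|u\|_1\le\sqrt kR$, we get
$$G(w')-G(w^\star)\ge\frac\kappa2R^2-\frac54\lambda\sqrt kR\ge\frac34\lambda R .$$
So the bound holds on the whole boundary. The segment from a minimizer over $K$ to any outside point meets the boundary, and convexity extends the bound to that point. ∎

### 6.3 LINEAR REGRESSION

We choose $c_0$ small and then $C_0$ large. By (3), $R\ge c_0C_0(1+\sqrt k\lambda)$, so we may assume $R\ge1+4\sqrt k\lambda/\kappa$. Define the retained clean, discarded clean and retained corrupted losses:
$$\phi=\frac1m\sum_{i\notin\mathcal B}\tilde t_i\ell_i,\qquad D=\frac1m\sum_{i\notin\mathcal B}(1-\tilde t_i)\ell_i,\qquad H=\frac1m\sum_{i\in\mathcal B}\tilde t_i\ell_i .$$
Thus $l(\cdot,\tilde t)=\phi+H$ and $l(\cdot,t^\star)=\phi+D$. A clean residual is $e_i-X_i^\top\Delta$, so (8) and (6) give
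$$\|\nabla\phi(w)-Q\Delta\|_\infty\le C\eta R,\qquad D(w)\le C\eta R^2\qquad(w\in K).\tag{10}$$
We have $\eta R\le\rho R=c_0\gamma\lambda$. Hence, for small $c_0$, the function $\phi$ is accurate on $K$ and $D<\gamma\lambda R/4$ on $K$.

**The point $\tilde w$ lies in $K$.** This is immediate under the second alternative of (4). Under the first, let $w^\circ$ minimize $G=\phi+\lambda\|\cdot\|_1$ over $K$. Since $H\ge0$,
$$G(\tilde w)\le F(\tilde w,\tilde t)\le F(w^\circ,t^\star)+\frac{\gamma\lambda R}4=G(w^\circ)+D(w^\circ)+\frac{\gamma\lambda R}4<G(w^\circ)+\frac{\gamma\lambda R}2 .$$
Lemma 6.2(b) gives $\tilde w\in K$.

**The full loss is accurate at $\tilde w$.** Optimality of $\tilde t$ gives $l(\tilde w,\tilde t)\le l(\tilde w,t^\star)$, that is, $H(\tilde w)\le D(\tilde w)$. By Cauchy–Schwarz, (1) and (10),
$$\|\nabla H(\tilde w)\|_\infty\le\sqrt{\varepsilon ng/m}\,\sqrt{2H(\tilde w)}\le C\varepsilon\sqrt{gL}\,R .$$
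Adding the first bound of (10), the gradient error of $l(\cdot,\tilde t)$ at $\tilde w$ is at most $C\rho R=Cc_0\gamma\lambda\le\gamma\lambda/4$. Lemma 6.2(a), applied to $l(\cdot,\tilde t)$, finishes this case.

### 6.4 LOGISTIC REGRESSION

Take $R=4\sqrt k\lambda/\kappa$. Condition (5) gives $k\lambda\le1/C_0$, so $R\le1$ for large $C_0$. Fix $w\in K$, and put $d_i=X_i^\top\Delta$ and
$$q_i=b'(X_i^\top w)-b'(X_i^\top w^\star)-\beta_id_i .$$
Since $0\le b''\le1$ and $|b'''|\le1$, we have $|q_i|\le\min(|d_i|,d_i^2)$. Coordinate $j$ of $\nabla l(w,\tilde t)-Q\Delta$ is a sum of three terms.

1. The linearized clean term is at most $C\eta$ in absolute value, by (8).
2. The corrupted term is at most $\frac1m\sum_{i\in\mathcal B}|x_{ij}|\le2\varepsilon\sqrt g$ in absolute value, because $|b'-y_i|\le1$.
3. The remainder is $\frac1m\sum_{i\notin\mathcal B}\tilde t_iq_iX_{ij}$. Let $I$ index the $\varepsilon n$ largest values of $|X_{ij}|$. By (6), $|X_{ij}|\le C\sqrt L$ outside $I$. So (6) and (7) bound the remainder by
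$$\frac1m\sum_{i\in I}|d_iX_{ij}|+\frac{C\sqrt L}m\sum_id_i^2\le C\eta+C\sqrt L\,R^2 .$$

The total is at most $C(\rho+k\lambda^2\sqrt L)\le\gamma\lambda/4$ for large $C_0$. Thus $l(\cdot,\tilde t)$ is accurate on $K$. Since $\tilde w$ minimizes $F(\cdot,\tilde t)$, Lemma 6.2(b) places it in $K$, and Lemma 6.2(a) completes the proof of Theorem 5.2. ∎

## 7 WHY THE STATEMENT MUST CHANGE

Two of the changes are routine. The error bound must depend on $\lambda$, because a large enough $\lambda$ forces $\tilde w=0$. Exact recovery needs a minimum signal, because the data laws for $w^\star=\delta\mathbf 1_{\{1\}}$ and $w^\star=\delta\mathbf 1_{\{2\}}$ merge in total variation as $\delta\to0$.

Conditions (4) and (3) address deeper obstacles. In this section the model is linear, with independent $X\sim\mathcal N(0,I_p)$ and $e\sim\mathcal N(0,1)$. Thus $\gamma=\kappa=\zeta=1$.

### 7.1 SPURIOUS KKT POINTS

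**Proposition 7.1.** *Let $k<m\le p$, and fix any $w^\star$ with $k$ nonzero entries and any $\lambda>0$. Almost surely, for every $A>0$, an adversary can change one label so that (2) has a local minimizer $(\tilde w,\tilde t)$ in which $\tilde w$ has $m$ nonzero entries and $\|\tilde w-w^\star\|_\infty>A$.*

*Proof.* Almost surely, every square submatrix of the design matrix $\mathbf X$ is invertible. Put $J=[m]$ and change $y_1$ to $M$.

Let $w^M$ be a minimizer of $F(\cdot,\mathbf 1_J)$ with smallest support. It has at most $m$ nonzero entries. Otherwise, $\mathbf X_J$ has a null vector supported on those entries. Along that vector the objective is locally affine, hence constant, and we could move until an entry vanishes.

Stationarity gives
$$\|\mathbf X_J^\top(y_J-\mathbf X_Jw^M)\|_\infty\le m\lambda .$$
Since $\mathbf X_J^\top$ is injective, the residuals on $J$ stay bounded as $M\to\infty$. Along a subsequence, all the $w^M$ are supported in one set $U$ of size $m$, and therefore
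$$w_U^M/M\longrightarrow\bar w=\mathbf X_{JU}^{-1}\mathbf 1_{\{1\}} .$$
By Cramer's rule, each entry of $\bar w$ is, up to sign, a ratio of minors of $\mathbf X$. The same holds for $\mathbf X_{iU}\bar w$ when $i\notin J$. All these numbers are therefore nonzero. So every entry of $w^M_U$, and every residual outside $J$, diverges.

For large $M$, each discarded loss strictly exceeds each retained loss, and this persists for $w$ near $w^M$. For such $w$ and every feasible $t$,
$$F(w,t)\ge F(w,\mathbf 1_J)\ge F(w^M,\mathbf 1_J).$$
Hence $(w^M,\mathbf 1_J)$ is a local minimizer and a KKT point. ∎

Take $k=1$, any small fixed $\varepsilon$, $p=n^2$ and $n$ large. All hypotheses of Theorem 5.2 of MBH hold, yet its support claim and its linear error bound fail with probability one. Their filter does not help. It reads only the features, so the same construction applies to the samples it keeps.

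### 7.2 CONDITION (3) IS NECESSARY

**Proposition 7.2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\varepsilon\le c_1$, $g\ge C_1L$, $n\ge(k+\log p)/\eta^2$ and $0<\lambda<c_1\rho(1+\sqrt k\lambda)$. There is an adversary satisfying (1) such that, with probability at least $1-2/p$, no KKT point has support $S$.*

*Proof.* Fix $j\notin S$. Put $\theta=1+\sqrt k\lambda$ and $\tau=\theta\sqrt L/2$, and replace $\varepsilon n$ samples by $(\sqrt g\,\mathbf 1_{\{j\}},\tau)$.

Suppose a KKT point has support $S$. Let $\Delta=\tilde w-w^\star$ and $\nu=(1+\|\Delta\|_2^2)^{1/2}$. With $\phi$ as in Section 6.3, (7) shows that $\xi=\nabla\phi(\tilde w)-\Delta$ satisfies $\|\xi_S\|_2+|\xi_j|\le C\eta\nu$. The corrupted features vanish on $S$, so
$$\Delta_S+\xi_S+\lambda\operatorname{sign}(\tilde w_S)=0 .$$
Thus $\big|\|\Delta\|_2-\sqrt k\lambda\big|\le C\eta\nu$, and $\theta/2\le\nu\le2\theta$ for small $\varepsilon$.

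A fresh residual at $\tilde w$ has law $\mathcal N(0,\nu^2)$. It exceeds $\tau\le\nu\sqrt L$ with probability at least $\varepsilon^{2/3}$ for small $\varepsilon$. This event is a half-space in $(X_S,Y)$. By the VC inequality [Vershynin, 2018, Section 8.3] and bounded differences, with probability at least $1-1/p$ the empirical frequencies of all half-spaces in $\mathbb R^{k+1}$ are within $C\sqrt{(k+\log p)/n}\le C\eta$ of their probabilities. Since $\varepsilon^{2/3}-C\eta>2\varepsilon$, more than $\varepsilon n$ uncorrupted residuals exceed $\tau$.

Every corrupted residual equals $\tau$, so optimality of $\tilde t$ gives every corrupted sample weight one. Stationarity in coordinate $j$ now yields
$$\lambda\ge\varepsilon\sqrt g\,\tau-C\eta\nu\ge\big(\tfrac12\varepsilon\sqrt{gL}-2C\eta\big)\theta\ge c_1\rho\,\theta$$
for large $C_1$ and small $c_1$. This contradicts the hypothesis on $\lambda$. ∎

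## 8 CONCLUSION & FUTURE WORK

The regularized trimmed MLE attains the rates announced by MBH, but in linear regression the guarantee does not extend to every KKT point. The corrected theorem follows from one uniform concentration bound and one test vector.

We leave two questions open. One is the best possible replacement for condition (5). The other is whether a KKT point satisfying (4) can be found in polynomial time throughout the range (3).

# Supplementary Material

## 9 PROOF OF COROLLARY 5.3

With $\rho=\eta$ and $C_0\ge1$, each of (3) and (5) implies $\sqrt k\eta\le\gamma/C_0$. We may therefore assume this inequality. In particular, $k\le\varepsilon^{-2}$.

Let $X'$ be $X$ with only the coordinates outside $S$ clipped. The pair $(X',Y)$ satisfies the assumptions of Section 2 with the same $w^\star$ and $\sigma$, and its matrix $Q'$ has $Q'_{SS}=Q_{SS}$. Since $\Pr[|X_j|>T]\le2\varepsilon^9$, Cauchy–Schwarz gives $\mathbb E(X_j'-X_j)^2\le C\varepsilon^2$, and then $\|(Q'-Q)_{jS}\|_2\le C\varepsilon$. For large $C_0$ and each $j\notin S$,
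$$\|(Q'-Q)_{jS}Q_{SS}^{-1}\|_1\le C\sqrt k\,\varepsilon\le\gamma/2 .$$
So $Q'$ satisfies Assumption 5.1 with $\gamma/2$ in place of $\gamma$.

Let $Z$ count the original samples with $\|X_S\|_\infty>T$. Each sample has this property with probability at most $2k\varepsilon^9\le\varepsilon^6$, so $\mathbb E\,\varepsilon^{-5Z}\le(1+\varepsilon)^n$. Markov's inequality gives
$$\Pr[Z\ge\varepsilon n/2]\le\exp(\varepsilon n-5n\eta/2)\le1/p .$$
Outside this event, the clipped data differ from the i.i.d. sample $(X_i',Y_i)$ in at most $\varepsilon n$ positions. They satisfy (1) with $g=T^2$, so that $\rho=(1+3\sigma)\eta$. Theorem 5.2, applied to $(X',Y)$, gives the result. ∎

## 10 REACHING A GOOD KKT POINT

Alternating minimization starts from some $w$ and chooses an optimal integral $t$. It then minimizes over $w$, and repeats until the current $t$ remains optimal. The value $\min_wF(w,t)$ strictly decreases whenever $t$ changes, so the method stops at a KKT point after finitely many steps. We combine it with a decreasing penalty, as Xiao and Zhang [2013] do for the Lasso.

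**Proposition 10.1.** *In the linear model, let $\lambda_*$ satisfy (3) with $C_0$ large enough, and let $k\rho\le c\gamma^2$ with $c$ small enough. Start from $w=0$ and $\lambda=2^r\lambda_*\ge\kappa\|w^\star\|_2$, for an integer $r\ge0$. Run alternating minimization, halve $\lambda$, and restart from the current $w$, ending with the stage $\lambda=\lambda_*$. On the event of Theorem 5.2, every stage ends at a KKT point satisfying (4).*

*Proof.* Condition (3) holds for all $\lambda\ge\lambda_*$. Call $w$ *close* if $w_{S^c}=0$ and $\|\Delta\|_2\le4\sqrt k\lambda/\kappa$. For close $w$ and feasible $t$, (7) gives
$$\Big|\frac1m\sum_{i\notin\mathcal B}t_i\ell_i(w)+\lambda\|w\|_1-\frac12\mathbb Ee^2-\lambda\|w^\star\|_1\Big|\le C(\eta+k\lambda^2).$$
Global minimizers are close by Theorem 5.2, and corrupted losses are nonnegative. Hence every close $w$ satisfies
$$F(w,t^\star)-\min F\le C(\eta+k\lambda^2)\le\frac{c_0\gamma^2\lambda^2}{4\rho}=\frac{\gamma\lambda R}4 ,$$
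where the second inequality uses $\gamma\lambda\ge C_0\rho$ and $k\rho\le c\gamma^2$.

By descent, a stage that starts at a close point ends at a KKT point satisfying (4). By Theorem 5.2, that point is close for the penalty $\lambda/2$. The initial point $0$ is close, so induction completes the proof. ∎
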